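# A Short Proof of Consistency and Asymptotic Normality for the MR-Wald Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MR-Wald estimator of Tang, He and Yang (2026) estimates a causal effect from genetic summary statistics collected in two different populations. Their main theorem asserts consistency, asymptotic normality, and an efficiency gain over the debiased inverse-variance weighted estimator. We give a short proof. Consistency follows from one second-moment identity, and normality follows because moments of independent factors multiply. The original proof uses three conditions that its statement omits, and we show by example that the statement is false without them. We prove the theorem under these conditions, two of them in weakened form. We also give necessary and sufficient criteria for the two limit statements.

## 1 Introduction

Mendelian randomization (MR) uses single-nucleotide polymorphisms (SNPs) as instruments for an exposure. In the two-sample design, SNP–exposure associations come from a treatment study and SNP–outcome associations come from an outcome study. Standard estimators can be biased when the SNPs act differently on the exposure in the two populations.

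Tang, He and Yang (2026), henceforth THY, address this by also using the SNP–exposure associations of the outcome study. Their MR-Wald estimator is a ratio of two inverse-variance weighted (IVW) slopes. Their Theorem 1 states that it is (a) consistent, (b) asymptotically normal, and (c) more efficient than the debiased IVW (dIVW) estimator under homogeneity and a variance condition.

This note gives a simpler proof of that theorem. Parts (a) and (b) are false as printed, so the statement first needs a correction. The proof of (a) in THY uses that effects of opposite signs do not cancel. The proof of (b) also uses that the residuals are independent and that no SNP dominates. We make these conditions explicit and assume nothing further. Part (c) needs no correction.

### 1.1 Prior works and our contribution

The estimator has the algebraic form of the unbiased split-sample estimator of Angrist and Krueger (1995), and of the externally weighted allele score estimator of Burgess, Dudbridge and Thompson (2016). Bibaut et al. (2023) study a related two-fold estimator under a Lindeberg condition. For normal summary statistics, asymptotics with many weak instruments were developed by Zhao et al. (2020), who use a Lyapunov-type condition, and by Ye, Shao and Kang (2021). Tse (2026) compares these results.

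The only earlier proof of the present theorem that we know is that of THY. We keep their reduction to a ratio of two sums, the use of Slutsky's theorem, and their comparison of variance formulas in (c). Our contribution has three parts.

1. **A simpler argument.** THY expand the variances of two sums of products, in their (S3)–(S7). We write every error as a linear form in independent noise, so one identity bounds them all. THY then verify Lindeberg's condition in their (S10)–(S15), using truncation, the Cauchy–Schwarz, Markov and Hölder inequalities, and an expanded fourth moment. We replace that chain by one observation: a product of two independent variables of bounded kurtosis has bounded kurtosis.
2. **Efficiency without normality.** The dIVW variance quoted by THY was derived for normal data, which their theorem does not assume. Conditioning on the treatment sample gives the comparison without normality.
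3. **Exact conditions.** Theorem 2 gives necessary and sufficient criteria for consistency and normality. Its second part is in the spirit of the central limit theorems of Zolotarev (1967) and Rotar' (1975), which allow non-negligible summands.

The probabilistic tools are all classical. No lemma of THY is used.

### 1.2 Organization

Section 2 describes the model and the estimator. Section 3 states the main theorem, and Section 4 gives the exact conditions. Section 5 contains the counterexamples, and Section 6 is a brief discussion. The proofs are in the supporting materials, where Section S.1 contains the whole proof of the main theorem.

## 2 Preliminary

### 2.1 Notation

Limits are taken as the number $p$ of SNPs tends to infinity. All quantities may depend on $p$, except the causal effect $\beta_0$ and the constants in the assumptions. We write $x\lesssim y$ if $x\le Cy$ with $C$ independent of $p$ and of the SNP index $j$, and $x\asymp y$ if also $y\lesssim x$. For a random variable, $\|W\|_q=(\mathbb E|W|^q)^{1/q}$. For a vector, $|w|$ is the Euclidean norm. The labels Tr and Ou refer to the treatment and outcome studies.

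### 2.2 MR with summary statistics

We observe $\hat\gamma_j^{\rm Tr}$, $\hat\gamma_j^{\rm Ou}$ and $\hat\Gamma_j^{\rm Ou}$ for $j=1,\dots,p$. Without pleiotropy, the model of THY is as follows.

- **A1.** $\Gamma_j^{\rm Ou}=\beta_0\gamma_j^{\rm Ou}$ for all $j$.
- **A2.** The three statistics have means $\gamma_j^{\rm Tr},\gamma_j^{\rm Ou},\Gamma_j^{\rm Ou}$ and known positive variances $\sigma^2_{\gamma j,\rm Tr},\sigma^2_{\gamma j,\rm Ou},\sigma^2_{\Gamma j,\rm Ou}$.
- **A3.** Each of the families $\{\hat\gamma_j^{\rm Tr},\hat\gamma_j^{\rm Ou}\}_{j\le p}$ and $\{\hat\gamma_j^{\rm Tr},\hat\Gamma_j^{\rm Ou}\}_{j\le p}$ consists of $2p$ independent variables.

The theorem of THY refers to "A1–A4", but their paper states no A4.

### 2.3 The MR-Wald estimator

The estimator is

$$
\hat\beta=\frac{\sum_j\hat\gamma_j^{\rm Tr}\hat\Gamma_j^{\rm Ou}\sigma_{\Gamma j,\rm Ou}^{-2}}{\sum_j(\hat\gamma_j^{\rm Tr})^2\sigma_{\Gamma j,\rm Ou}^{-2}}\Bigg/\frac{\sum_j\hat\gamma_j^{\rm Tr}\hat\gamma_j^{\rm Ou}\sigma_{\gamma j,\rm Ou}^{-2}}{\sum_j(\hat\gamma_j^{\rm Tr})^2\sigma_{\gamma j,\rm Ou}^{-2}},\tag{1}
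$$

with $\hat\beta=\infty$ if a denominator vanishes. We rescale the data so that they play the roles of an instrument, an exposure and an outcome:

$$
(Z_j,X_j,Y_j)=\frac{(\hat\gamma_j^{\rm Tr},\hat\gamma_j^{\rm Ou},\hat\Gamma_j^{\rm Ou})}{\sigma_{\gamma j,\rm Ou}},\qquad R=Y-\beta_0X,\qquad a=\mathbb EZ,\qquad b=\mathbb EX.
$$

By A1, $\mathbb EY=\beta_0b$ and $\mathbb ER=0$. Put $v_j=\operatorname{Var}Z_j$ and $r_j=\operatorname{Var}R_j$. The residual of THY is $U_j=\sigma_{\gamma j,\rm Ou}R_j$, with variance $\sigma_{Uj}^2$.

## 3 Mendelian randomization with heterogeneous data

### 3.1 Theoretical guarantees

Define the instrument strengths

$$
\kappa_j^{\rm Tr}=\Big(\frac{\gamma_j^{\rm Tr}}{\sigma_{\gamma j,\rm Tr}}\Big)^2,\qquad
\kappa_j^{\rm Ou}=\Big(\frac{\gamma_j^{\rm Ou}}{\sigma_{\gamma j,\rm Tr}}\Big)^2,\qquad
\kappa_j^{\rm Co}=\sqrt{\kappa_j^{\rm Tr}\kappa_j^{\rm Ou}},
$$

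and let $\kappa^{\rm Tr},\kappa^{\rm Ou},\kappa^{\rm Co}$ be their averages over $j$.

**Assumption 1** (Conditions stated by THY).

- **B1.** $v_j\asymp1$, $r_j\asymp1$, and $\sigma^2_{\Gamma j,\rm Ou}=k\sigma^2_{\gamma j,\rm Ou}$ for a constant $k$.
- **B2.** $p(\kappa^{\rm Tr})^2\to\infty$, $p(\kappa^{\rm Ou})^2\to\infty$, and $\sqrt{\kappa^{\rm Tr}\kappa^{\rm Ou}}\lesssim\kappa^{\rm Co}$.
- **B3.** $\mathbb E(Z_j-a_j)^4\lesssim v_j^2$ and $\mathbb ER_j^4\lesssim r_j^2$.

Set

$$
\mu=a^\top b,\qquad s^2=\sum_jr_j\,\mathbb EZ_j^2,\qquad \pi_j=\frac{r_j\,\mathbb EZ_j^2}{s^2},\qquad h^2=p(1+\kappa^{\rm Tr}+\kappa^{\rm Ou}).
$$

The shares $\pi_j$ sum to one. Since $\mathbb EZ_j^2=v_j(1+\kappa_j^{\rm Tr})$ and $b_j^2=v_j\kappa_j^{\rm Ou}$, condition B1 gives

$$
s^2\asymp\mathbb E|Z|^2\asymp p(1+\kappa^{\rm Tr}),\qquad s+|b|\asymp h,\qquad \pi_j\asymp\frac{1+\kappa_j^{\rm Tr}}{p(1+\kappa^{\rm Tr})}.\tag{2}
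$$

**Assumption 2** (Conditions implicit in the proof of THY).

- **D1** (Signed relevance). $|\mu|/h\to\infty$.
- **D2** (Independent residuals). $Z_1,\dots,Z_p,R_1,\dots,R_p$ are independent.
- **D3** (No dominant SNP). $\max_j\kappa_j^{\rm Tr}/\{p(1+\kappa^{\rm Tr})\}\to0$.

Condition D2 is the natural reading of independent samples and independent SNPs, but it does not follow from A3. THY rely on this reading when they factor moments and apply Lindeberg's theorem to their (S9). Condition D3 is taken from Ye, Shao and Kang (2021, Theorem 4.1). THY use the stronger relation $\max_j\kappa_j^{\rm Tr}/(p\kappa^{\rm Tr})\to0$ in their (S15).

In their (S3), THY use $\mu\gtrsim p\kappa^{\rm Co}$. This does not follow from B2, because $\kappa^{\rm Co}$ ignores signs. The next proposition shows that D1 asks no more than this bound and B2 together.

**Proposition 1.** *Assume B1 and B2. If $|\mu|\gtrsim p\kappa^{\rm Co}$, then D1 holds. In particular, D1 holds if $\gamma_j^{\rm Tr}\gamma_j^{\rm Ou}\ge0$ for all $j$.*

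Condition D1 therefore replaces B2 in the main result.

**Theorem 1** (THY, with corrected hypotheses). *Assume A1–A3, B1 and D1, and let*

$$
V_1^2=\frac{s^2}{\mu^2}=\frac{\sum_j\{(\gamma_j^{\rm Tr})^2+\sigma^2_{\gamma j,\rm Tr}\}\sigma_{Uj}^2\sigma_{\gamma j,\rm Ou}^{-4}}{\big(\sum_j\gamma_j^{\rm Tr}\gamma_j^{\rm Ou}\sigma_{\gamma j,\rm Ou}^{-2}\big)^2}.
$$

**(a) Consistency.** *$\hat\beta\xrightarrow{p}\beta_0$.*

**(b) Asymptotic normality.** *Under B3, D2 and D3, $V_1^{-1}(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,1)$.*

**(c) Efficiency.** *If $\gamma_j^{\rm Tr}=\gamma_j^{\rm Ou}$ and $\sigma_{Uj}^2\le\sigma^2_{\Gamma j,\rm Ou}$ for all $j$, then $V_1^2\le V_{\rm dIVW}^2$. The inequality is strict if and only if $\beta_0\ne0$.*

As in THY, the benchmark in (c) is the asymptotic variance of the unscreened dIVW estimator (Ye, Shao and Kang, 2021, equation (13) with $\lambda=0$):

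$$
V_{\rm dIVW}^2=\frac{\sum_j\{w_j+u_j+\beta_0^2u_j(w_j+2u_j)\}}{(\sum_jw_j)^2},\qquad
w_j=\frac{(\gamma_j^{\rm Tr})^2}{\sigma^2_{\Gamma j,\rm Ou}},\quad u_j=\frac{\sigma^2_{\gamma j,\rm Tr}}{\sigma^2_{\Gamma j,\rm Ou}}.\tag{3}
$$

Under homogeneity, B2 implies D1 by Proposition 1. Thus (c) holds under the hypotheses printed in THY.

**Remark 1.** Formula (3) was derived for normal data, but the comparison does not need normality. Under B3 and the hypotheses of (c), the error of the dIVW estimator is $\{1+o_p(1)\}\tilde N/\mu$, where $\tilde N$ is centered and $\operatorname{Var}(\tilde N/\mu)\ge V_1^2$. This is proved in Section S.2.1.

## 4 Exact conditions

We now determine when the conclusions survive the failure of D1 or D3. Let $\Phi$ be the standard normal distribution function, and measure the non-normality of the $j$th residual by

$$
\Delta_j=\sup_x\big|\mathbb P(U_j/\sigma_{Uj}\le x)-\Phi(x)\big|.
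$$

**Theorem 2.** *Assume A1–A3, B1, B3 and D2.*

**(a)** *$\hat\beta$ is consistent if and only if $|Z^\top b|/s\xrightarrow{p}\infty$. When $\kappa^{\rm Ou}\lesssim1+\kappa^{\rm Tr}$, this is equivalent to D1.*

**(b)** *Under D1, $V_1^{-1}(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,1)$ if and only if $\max_j\pi_j\Delta_j\to0$.*

In words, a SNP may keep a fixed share of the variance exactly when its own residual is asymptotically normal. In particular, D3 can be dropped for normal residuals.

## 5 Examples

Each example satisfies A1–A3 and B1–B3, and violates exactly one of D1–D3. All summary statistics have variance one, so they coincide with $Z,X,Y$. Multiplying them by a common factor, such as $n^{-1/2}$, changes neither $\hat\beta$ nor any condition. In Examples 2 and 3 we use the fact, proved in (S3) below, that D1 implies $Z^\top X/\mu\xrightarrow{p}1$.

**Example 1** (Without D1, consistency fails). Let $\beta_0=0$, and take independent variables

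$$
Z_j\sim\mathcal N(1,1),\qquad X_j\sim\mathcal N((-1)^j,1),\qquad Y_j\sim\mathcal N(0,1).
$$

Then $\kappa^{\rm Tr}=\kappa^{\rm Ou}=\kappa^{\rm Co}=1$. However, $|\mu|\le1$ and $\operatorname{Var}(Z^\top X)=3p$, so $Z^\top X=O_p(\sqrt p)$. If $\hat\beta=Z^\top Y/Z^\top X$ were consistent, we would have $Z^\top Y=o_p(\sqrt p)$. This contradicts $Z^\top Y/\sqrt{2p}\xrightarrow{d}\mathcal N(0,1)$.

**Example 2** (Without D2, the variance is wrong). Let $\beta_0=1$ and $p\ge2$. Take independent $Z_j\sim\mathcal N(1,1)$ and $e_j\sim\mathcal N(0,1)$, put $e_{p+1}=e_1$, and set

$$
X_j=1+e_j,\qquad Y_j=1+e_{j+1}.
$$

Here $r_j=2$, $\mu=p$ and $s^2=4p$. Since $\sum_jR_j=0$, we have $Z^\top R=(Z-a)^\top R$, whose second moment is $2p$. Thus $Z^\top R/s$ has second moment $1/2$. By Fatou's lemma it cannot converge to $\mathcal N(0,1)$, and hence neither can $V_1^{-1}(\hat\beta-\beta_0)$.

**Example 3** (Without D3, normality fails). Let $\beta_0=0$ and $a=b=(p,0,\dots,0)^\top$. Take $Z_j\sim\mathcal N(a_j,1)$, $X_j\sim\mathcal N(b_j,1)$, and $Y_j$ uniform on $\{-1,1\}$, all independent. Then $\kappa^{\rm Tr}=\kappa^{\rm Ou}=\kappa^{\rm Co}=p$, $\mu=p^2$ and $s^2=p^2+p$. Since $Z^\top R=pY_1+O_p(\sqrt p)$,

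$$
V_1^{-1}(\hat\beta-\beta_0)=Y_1+o_p(1).
$$

The limit is a random sign.

## 6 Discussion

After rescaling, MR-Wald is an ordinary instrumental variable estimator with one instrument and one observation per SNP. Its consistency requires only that the signed inner product $\mu$ dominate the noise. This matters across populations, where strong instruments can cancel if their effects disagree in sign.

As in THY, the efficiency statement compares first-order variances and is not a claim about finite-sample risk. Their extensions to pleiotropy are separate results and are not treated here.

---

# Supporting materials

Section S.1 proves Proposition 1 and Theorem 1. Section S.2 proves Remark 1 and Theorem 2, neither of which is needed for Theorem 1.

## S.1 Theoretical details

### S.1.1 Proof of Proposition 1

By B2, both $x=\sqrt p\,\kappa^{\rm Tr}$ and $y=\sqrt p\,\kappa^{\rm Ou}$ diverge. If $|\mu|\gtrsim p\kappa^{\rm Co}$, then B2 also gives

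$$
\frac{h^2}{\mu^2}\lesssim\frac{1+\kappa^{\rm Tr}+\kappa^{\rm Ou}}{p\kappa^{\rm Tr}\kappa^{\rm Ou}}\le\frac1{xy}+\frac1y+\frac1x\to0.
$$

If $\gamma_j^{\rm Tr}\gamma_j^{\rm Ou}\ge0$ for all $j$, then $\mu=\sum_jv_j\kappa_j^{\rm Co}\asymp p\kappa^{\rm Co}$. ∎

### S.1.2 Proof of Theorem 1 (a)

By B1 the two sets of weights in (1) are proportional. Hence, whenever $Z^\top X\neq0$, we have $\hat\beta=Z^\top Y/Z^\top X$ and

$$
\hat\beta-\beta_0=\frac{Z^\top R}{Z^\top X}=\frac{Z^\top(Y-\beta_0b)-\beta_0Z^\top(X-b)}{\mu+b^\top(Z-a)+Z^\top(X-b)}.\tag{S1}
$$

By A3, each inner product in the last fraction has the form $W^\top e$, where $e$ is independent of $W$ and has centered, uncorrelated coordinates. These coordinates have variance $k$, $1$ or $v_j$, so

$$
\mathbb E(W^\top e)^2=\sum_j\mathbb EW_j^2\operatorname{Var}e_j\lesssim\mathbb E|W|^2.\tag{S2}
$$

By (2) and Chebyshev's inequality, the terms with $W=Z$ are $O_p(s)$ and the term with $W=b$ is $O_p(|b|)$. Since $s+|b|\asymp h=o(|\mu|)$ by D1,

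$$
Z^\top R/\mu\xrightarrow{p}0,\qquad Z^\top X/\mu\xrightarrow{p}1.\tag{S3}
$$

Consistency follows from (S1). ∎

### S.1.3 Proof of Theorem 1 (b)

We use Lyapunov's theorem (Billingsley, 1995, Theorem 27.3): if, for each $p$, the variables $L_1,\dots,L_p$ are independent and centered with variances summing to one, and $\sum_j\mathbb EL_j^4\to0$, then $\sum_jL_j\xrightarrow{d}\mathcal N(0,1)$.

Let $L_j=Z_jR_j/s$ and $S=\sum_jL_j$. By D2, the $L_j$ are independent and centered, with variances $\pi_j$. By B3,

$$
\|R_j\|_4\lesssim\|R_j\|_2,\qquad \|Z_j\|_4\le|a_j|+\|Z_j-a_j\|_4\lesssim\|Z_j\|_2.
$$

Norms of independent factors multiply, so $\|L_j\|_4\lesssim\|L_j\|_2=\sqrt{\pi_j}$. By (2) and D3,

$$
\sum_j\mathbb EL_j^4\lesssim\sum_j\pi_j^2\le\max_j\pi_j\to0.
$$

Lyapunov's theorem gives $\operatorname{sign}(\mu)S\xrightarrow{d}\mathcal N(0,1)$. By (S1) and (S3),

$$
V_1^{-1}(\hat\beta-\beta_0)=\operatorname{sign}(\mu)\,S\,\{1+o_p(1)\},\tag{S4}
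$$

and Slutsky's theorem completes the proof. ∎

### S.1.4 Proof of Theorem 1 (c)

The hypotheses say that $a=b$ and $r_j\le k$. In (3) we have $w_j=a_j^2/k$, $u_j=v_j/k$ and $\sum_jw_j=\mu/k$. Therefore

$$
\mu^2(V_{\rm dIVW}^2-V_1^2)=\sum_j(k-r_j)(a_j^2+v_j)+\beta_0^2\sum_jv_j(a_j^2+2v_j)\ge0.
$$

If $\beta_0\ne0$, the last term is positive. If $\beta_0=0$, then $R=Y$, so $r_j=k$ and both terms vanish. ∎

## S.2 Additional results

The bound $\|L_j\|_4\lesssim\sqrt{\pi_j}$ used neither D1 nor D3, and (S4) did not use D3. We need one further estimate. By the Cauchy–Schwarz inequality, B1 and B3,

$$
\operatorname{Var}(Z_j^2)\le\mathbb E(Z_j^2-a_j^2)^2\le\|Z_j-a_j\|_4^2\,\|Z_j+a_j\|_4^2\lesssim\mathbb EZ_j^2.\tag{S5}
$$

### S.2.1 Proof of Remark 1

Under B1 the dIVW estimator is $Z^\top Y/\tilde D$, where $\tilde D=\sum_j(Z_j^2-v_j)$. Its error is $\tilde N/\tilde D$, with $\tilde N=Z^\top Y-\beta_0\tilde D$.

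Since $a=b$, we have $\mathbb E\tilde D=\mu$ and $\mathbb E\tilde N=0$. By (S5) and D1, $\operatorname{Var}\tilde D\lesssim s^2=o(\mu^2)$, so $\tilde D/\mu\xrightarrow{p}1$. Finally, $\tilde D$ is a function of $Z$, so A3 gives

$$
\operatorname{Var}\tilde N\ge\mathbb E\operatorname{Var}(Z^\top Y\mid Z)=k\,\mathbb E|Z|^2\ge s^2.\qquad∎
$$

### S.2.2 Proof of Theorem 2 (a)

By (S2), $Z^\top R=O_p(s)$ and $Z^\top X=Z^\top b+O_p(s)$. Sufficiency follows from (S1).

Conversely, suppose that $\hat\beta$ is consistent. Fix $M>0$ and let $A=\{|Z^\top b|\le Ms\}$. With probability tending to one,

$$
S\mathbf 1_A=(\hat\beta-\beta_0)\,(Z^\top X/s)\,\mathbf 1_A,
$$

and the right side is $o_p(1)O_p(1)$. Since $\mathbb ES^4\le\sum_j\mathbb EL_j^4+3\lesssim1$, uniform integrability gives $\mathbb E(S^2\mathbf 1_A)\to0$.

By D2, $Q=\mathbb E(S^2\mid Z)=s^{-2}\sum_jr_jZ_j^2$. This variable has mean one, and (S5) gives $\operatorname{Var}Q\lesssim s^{-2}\to0$. As $A$ is determined by $Z$,

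$$
\mathbb P(A)\le\mathbb E(Q\mathbf 1_A)+\mathbb E|Q-1|=\mathbb E(S^2\mathbf 1_A)+o(1)\to0.
$$

This holds for every $M$, so $|Z^\top b|/s\xrightarrow{p}\infty$.

If $\kappa^{\rm Ou}\lesssim1+\kappa^{\rm Tr}$, then $h\asymp s$ and $Z^\top b=\mu+O_p(s)$. The criterion is then equivalent to D1. ∎

### S.2.3 Proof of Theorem 2 (b)

By (S4) and the symmetry of the normal law, the asserted convergence is equivalent to $S\xrightarrow{d}\mathcal N(0,1)$. Put $\eta_j=L_j/\sqrt{\pi_j}$.

*SNPs with a large share.* Fix $\epsilon>0$, and consider any subsequence of $p$ with indices $j=j(p)$ such that $\pi_j\ge\epsilon$. Then $\mathbb EZ_j^2=\pi_js^2/r_j\to\infty$, while $v_j$ stays bounded. Hence $Z_j/\|Z_j\|_2=\operatorname{sign}(a_j)+o_p(1)$, and

$$
\eta_j=\operatorname{sign}(a_j)\,U_j/\sigma_{Uj}+o_p(1).
$$

Convergence of distribution functions to $\Phi$ is automatically uniform. So, along this subsequence,

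$$
\eta_j\xrightarrow{d}\mathcal N(0,1)\iff\Delta_j\to0.\tag{S6}
$$

*Sufficiency.* Suppose that $\max_j\pi_j\Delta_j\to0$, and fix $t\in\mathbb R$. Replacing the factors of the characteristic function one at a time gives

$$
|\mathbb Ee^{itS}-e^{-t^2/2}|\le\sum_jd_j,\qquad d_j=|\mathbb Ee^{itL_j}-e^{-t^2\pi_j/2}|.
$$

The variable $L_j$ has the same first two moments as $\mathcal N(0,\pi_j)$, and both have third absolute moment $\lesssim\pi_j^{3/2}$. By Taylor's theorem, $d_j\lesssim|t|^3\pi_j^{3/2}$. The indices with $\pi_j<\epsilon$ therefore contribute at most a constant times $|t|^3\sqrt\epsilon$.

There are at most $1/\epsilon$ other indices. For each $p$ at which one exists, choose the one with the largest $d_j$. Along these indices $\Delta_j\to0$. By (S6), the characteristic function of $\eta_j$ converges to the standard normal one, uniformly on $[-|t|,|t|]$. Evaluating at $t\sqrt{\pi_j}$ gives $d_j\to0$.

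Thus $\limsup_p\sum_jd_j\lesssim|t|^3\sqrt\epsilon$ for every $\epsilon>0$. Lévy's continuity theorem gives $S\xrightarrow{d}\mathcal N(0,1)$.

*Necessity.* We use the theorem of Cramér (1936): if the sum of two independent random variables is normal, then each is normal or constant.

Suppose that $S\xrightarrow{d}\mathcal N(0,1)$, but that $\pi_j\Delta_j\ge\epsilon>0$ along some subsequence with indices $j=j(p)$. Then $\pi_j\ge\epsilon$ and $\Delta_j\ge\epsilon$. The variables $\eta_j$ and $S-L_j$ are independent, with second moments at most one. Pass to a further subsequence on which $\pi_j\to\pi\ge\epsilon$ and $(\eta_j,S-L_j)$ converges in law to an independent pair $(\eta,S')$.

Then $\sqrt\pi\,\eta+S'$ is standard normal. The fourth moments of $\eta_j$ are bounded, so $\eta$ has mean zero and variance one. By Cramér's theorem, $\eta$ is standard normal. Now (S6) gives $\Delta_j\to0$, a contradiction. ∎
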